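# Sample Selection for Contaminated Gaussian Data: A Staircase of Sample Exponents, with Matching Statistical-Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors trained on contaminated data often use sample selection to avoid fitting the anomalies. We ask how much data an efficient selection rule needs to recover the clean model. The normal observations are Gaussian with an unknown covariance of rank $r$. An adversary adds arbitrary anomalies, which form at most a fixed fraction $\epsilon$ of the data. Let $p$ be the smallest even integer with $\frac23\cdot\frac45\cdots\frac{p}{p+1}<1-\epsilon$. We give a polynomial-time rule that uses $O_\epsilon(r^p)$ normal observations, recovers their subspace exactly, and recovers their covariance up to a constant factor in every direction. For $\epsilon\ge 1/2$ it returns a list of constant size containing such a solution. Except at the values of $\epsilon$ where $p$ jumps, we prove that the exponent $p$ is necessary for statistical-query algorithms and low-degree tests. The exponent is 2 below $\epsilon=1/3$, 4 between $1/3$ and $7/15$, and 6 between $7/15$ and $19/35$. The constants in the algorithm are very large.

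## 1 Introduction

In unsupervised anomaly detection (AD), a model of normal behavior must be learned from data that already contain anomalies. A flexible model, such as a wide autoencoder, can learn to reconstruct those anomalies and then fail to flag them. Sample selection tries to prevent this by lowering the weights of suspicious observations.

The robust collaborative autoencoder (RCA) of Anonymous (n.d.) follows this approach. Given the anomaly ratio $\epsilon$, two autoencoders exchange their small-loss samples, with the aim of reaching the model that clean data would have produced. The analysis of RCA bounds the error by the gap between the selected gradient and the clean gradient, and its correctness theorem assumes that this gap is small. Its experiments use anomaly ratios as high as 40%. This leaves a basic question open: at a given anomaly ratio, when can an efficient selection rule actually reach the clean model?

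We study this question for Gaussian normal data on an unknown $r$-dimensional affine subspace, with arbitrary added anomalies. The answer is a staircase.

| Anomaly ratio | Normal observations |
|---|---|
| $0<\epsilon<1/3$ | $r^2$ |
| $1/3<\epsilon<7/15$ | $r^4$ |
| $7/15<\epsilon<19/35$ | $r^6$ |
| $\epsilon$ close to 1 | $r^p$ with $p\sim \pi/(2(1-\epsilon)^2)$ |

Table 1: Sample sizes that suffice in polynomial time, up to a factor depending on $\epsilon$. Away from the jumps, no smaller exponent suffices for statistical-query (SQ) algorithms or low-degree tests.

The first step has a simple explanation. A variable equal to $0$ with probability $2/3$, and to $\pm\sqrt3$ with probability $1/6$ each, has the first five moments of a standard Gaussian. Anomalies forming a third of the data can therefore fill an unused direction and make it look ordinary. The difficult part is the converse: below each threshold, no arrangement of anomalies can hide such a direction from moments of the corresponding order.

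This paper makes three contributions. First, we give a selection algorithm that attains Table 1 without knowing $r$, with a sample size independent of the ambient dimension. It returns one solution when $\epsilon<1/2$ and a constant-size list otherwise. Second, we show that a linear dropout autoencoder trained on the selected sample has the clean anomaly score, up to a constant factor and a small offset, when both use the same shrinkage level. Finally, we prove the matching lower bounds. With a smaller exponent, an SQ detector can be forced to have an area under the ROC curve (AUC) of $1/2+o(1)$, although a perfect detector exists.

## 2 Related Work

Small-loss selection was analyzed by Shen & Sanghavi (2019) and Shah et al. (2020). Han et al. (2018) introduced the exchange of samples between two networks. Kim & Kim (2026) studied why autoencoders fit clustered inliers first.

Robust subspace recovery is the linear form of our problem. Hardt & Moitra (2013) solved it for generic outliers when the inlier fraction exceeds $r/d$, where $d$ is the ambient dimension. For a hyperplane this permits only $\epsilon<1/d$. Lerman et al. (2025) proved global convergence of a reweighting method under conditions on both inliers and outliers. Bhaskara & Kumar (2018) and Gao et al. (2025) treated arbitrary data, but they may return a larger subspace.

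For Gaussian data, Diakonikolas et al. (2016) estimated the covariance from about $d^2$ samples when $\epsilon$ is sufficiently small. Diakonikolas et al. (2023a) handled every $\epsilon<1$ in relative Frobenius norm, which still allows the anomalies to occupy a bounded number of extra directions.

The closest results remove those directions using sum-of-squares proofs. They are due to Raghavendra & Yau (2020) and Bakshi & Kothari (2021) for subspaces, and to Ivkov & Kothari (2022) for general Gaussians. These guarantees use $d^{\mathrm{poly}(1/(1-\epsilon))}$ samples. They cover some non-Gaussian distributions, and the last also allows the adversary to delete observations. Diakonikolas et al. (2021) proved an SQ lower bound of the same general form for list-decodable regression. To our knowledge, the exponent as a function of $\epsilon$ was not known, even for $\epsilon<1/2$.

We use several earlier ideas. The outer loop is a form of filtering with branching (Diakonikolas et al., 2018). The potential function is the energy increment familiar from regularity lemmas (see Trevisan et al., 2009). Diakonikolas et al. (2025) grow a subspace from moments conditioned on grid cells in order to learn multi-index models. Our lower bounds apply the moment-matching method of Diakonikolas et al. (2017; 2023b) and the calculation of Mao & Wein (2021). The main new result is the upper bound that meets them.

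## 3 Methodology

Let $x_1,\dots,x_n\in\mathbb R^d$ be the data. As in RCA, a bound $\epsilon\in(0,1)$ on the anomaly ratio is given. Put $\alpha=1-\epsilon$.

**Assumption 1 (Gaussian Normal Data)** *An unknown set $I$ of $N$ observations is drawn independently from a Gaussian $P$. Its mean and covariance are unknown, and its support is an affine subspace $L$ of dimension $r\ge1$.*

**Assumption 2 (Arbitrary Added Anomalies)** *We have $N\ge\alpha n$. The other observations are arbitrary and may depend on the normal ones.*

For even $j$, define

$$\alpha_0=1,\qquad \alpha_j=\frac23\cdot\frac45\cdots\frac{j}{j+1},\qquad p=\min\{j\text{ even}:\alpha_j<\alpha\}.\tag{1}$$

Wallis's formula gives $\alpha_j\sim\sqrt{\pi/(2j)}$, which yields the last row of Table 1.

A selection is a nonzero vector $w\in[0,1]^n$. We write $w(A)=\sum_{x_i\in A}w_i$. Let $D_w$ be the distribution with masses proportional to $w$, and let $G_w$ be the Gaussian with the same mean and covariance. The standard Gaussian is $\gamma$, and $\|f\|_P^2=\mathbb E_Pf^2$. Running times count real arithmetic operations, eigendecompositions and Gaussian draws.

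For a small constant $\theta\in(0,1)$, call a polynomial $q$ of degree at most two a *witness* for $w$ if

$$\|q\|_{D_w}=1\qquad\text{and}\qquad w(\{|q|\le\theta\})\ge\alpha n/2.$$

A witness can be checked directly, and it is always useful. If $q$ is small on the normal data, then $q^2$ is a good anomaly score. Otherwise, the large set $\{|q|\le\theta\}$ contains almost no normal observations. Algorithm 1 explores both possibilities.

**Algorithm 1: Sample Selection**

Repeat the following trial $\lceil10\beta^{-2/\alpha}\rceil$ times, starting from $S=\{1,\dots,n\}$. The constants $\beta$ and $\theta$ are set in Appendix A.2.

1. If $S$ is empty, end the trial. Otherwise let $w$ be the indicator of $S$.
2. While one of $O(\log n)$ independent runs of Algorithm 2 finds a witness $q$, update
$$w_i\leftarrow w_i\Big(1-q(x_i)^2\big/\max_{j:w_j>0}q(x_j)^2\Big).$$
Record the set $\{|q|\le\theta\}$ and the total weight removed by this update.
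3. Add $w$ to the output list. If Step 2 made no update, end the trial.
4. Draw one set recorded in this pass, with probability proportional to the weight removed. Delete its points from $S$ and return to Step 1.

To find a witness, we compare the selected data with a synthetic Gaussian sample. Below, to *try* a polynomial $f$ means to normalize $f-f(x_j)$ for each $j$ with $w_j>0$, and to return it if it is a witness.

**Algorithm 2: Witness Search**

The constants are set in Appendix A.3.

1. Restrict to the affine hull of the support of $w$. Choose coordinates in which $D=D_w$ has mean zero and identity covariance.
2. Find the symmetric $\mathbf M$ with $\|\mathbf M\|_F=1$ that maximizes $\operatorname{Var}_D(x^\top\mathbf Mx)$. Try $x^\top\mathbf Mx$.
3. Draw a sample from $\gamma$, with empirical law $\Gamma$. Start with the trivial partition, no tests, and the subspace $V=\{0\}$.
4. Repeat for a constant number of rounds:
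   - Add to $V$ the influential directions of all tests so far. Refine the partition by a grid on $V$.
   - For each cell $Z$ with $D(Z)\Gamma(Z)>0$, approximately solve (2) below. Round the solution to a test polynomial, and split $Z$ by the sign of that test.
5. Try $a\cdot x$ for every $a$ in a net of the unit sphere of $V$.

The program in Step 4 is

$$\operatorname{val}(Z)=\max_g\ \big\{\mathbb E_D[\min(g,1)\mid Z]-\mathbb E_\Gamma[g\mid Z]\big\},\tag{2}$$

where $g$ ranges over sums of squares of polynomials of degree at most $p$, subject to $\mathbb E_\gamma g\le1$. This is a concave maximization over positive semidefinite matrices.

### 3.1 Sample Selection

**Theorem 1** *Fix $\epsilon,\eta\in(0,1)$. There is a constant $C=C(\epsilon,\eta)$ such that the following holds under Assumptions 1 and 2 whenever $N\ge Cr^p$. Algorithm 1 runs in expected time polynomial in $n$ and $d$. With probability at least $0.99$, it returns at most $C$ selections, one of which satisfies*

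$$\sum_{i\in I}w_i\ge(1-\eta)N,\qquad \mathrm{KL}(P\,\|\,G_w)\le C,$$

*and*

$$C^{-1}\|\ell\|_P^2\le\|\ell\|_{D_w}^2\le C\|\ell\|_P^2\quad\text{for every affine function }\ell.\tag{3}$$

*If $\epsilon<1/2$, a single selection satisfying (3) can be chosen from the list in polynomial time.*

**Remark 1** *By (3), the selected observations have affine hull exactly $L$. Every anomaly outside $L$ receives weight zero, however close to $L$ it lies. The theorem involves no condition number. It also covers Gaussian noise around a subspace, in which case $r$ is the rank of the full covariance.*

The core of the proof is that the search cannot get stuck. Let $\mathcal A_T$ be the class of Boolean combinations of at most $T$ sets of the form

$$\{q_0+q_1^2+\dots+q_T^2>0\},\qquad \deg q_j\le p.$$

**Theorem 2** *Fix $\alpha$, $0<\eta\le(\alpha-\alpha_p)/10$ and $\theta\in(0,1)$. There are constants $T$ and $C$ with the following property. Suppose that a Gaussian $P$ and a selection $w$ satisfy*

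$$w(A)\ge\alpha n\,(P(A)-\eta)\quad\text{for all }A\in\mathcal A_T.\tag{4}$$

*If $\mathrm{KL}(P\|G_w)>C$, then Algorithm 2 returns a witness with probability at least $1/2$. Its expected running time is polynomial on every input.*

**Remark 2** *The threshold arises as follows. Suppose the normal data are almost constant along a direction that $V$ has not captured. Within the cells, they then form atoms of average relative mass at least about $\alpha$. A squared polynomial can equal 1 at any given point while having Gaussian mean at most $\alpha_p$. Program (2) therefore separates $D$ from $\Gamma$ by about $\alpha-\alpha_p$. A split may expose an unrelated pattern planted by the adversary, but it still increases a bounded potential. The adversary can thus delay discovery for only a constant number of rounds.*

### 3.2 Evaluation of Anomaly Scores

Consider a linear autoencoder with at least $d$ code units, trained with dropout on the code. Let its training distribution have mean $\mu$ and covariance $\Sigma$, and center the data at $\mu$. Take a global minimizer whose encoder vanishes on $\ker\Sigma$. With dropout switched off, its reconstruction error is

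$$s_\lambda(x)=(x-\mu)^\top\min(\mathbf I,\lambda\Sigma^{-1})(x-\mu).\tag{5}$$

The minimum acts on eigenvalues and equals 1 on $\ker\Sigma$. The dropout rate sets the shrinkage level $\lambda>0$. Appendix A.4 derives (5) from Mianjy et al. (2018). Write $s^w_\lambda$ and $s^P_\lambda$ for the scores obtained from $D_w$ and $P$.

**Corollary 1** *If $w$ satisfies (3), then for every $\lambda>0$ and every $x\in\mathbb R^d$,*

$$\frac1{2C}\le\frac{\lambda+s^w_\lambda(x)}{\lambda+s^P_\lambda(x)}\le2C.$$

The bound holds at the training anomalies as well as at unseen points. In this sense, the selected model has memorized none of the anomalies.

## 4 Lower Bounds on Synthetic Data

Let $d=r+1$, let $v$ be a uniformly random unit vector, and let $\nu$ be a finitely supported law on $\mathbb R$. Define $P_v^\nu$ as the law of $zv+y$, where $z\sim\nu$ and $y\sim\mathcal N(0,\mathbf I-vv^\top)$ are independent. An observation is normal if $z=0$ and anomalous otherwise. The score $|v\cdot x|$ has AUC 1. If $\nu(\{0\})>\alpha$, a large sample satisfies Assumptions 1 and 2 with high probability.

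An SQ algorithm accesses the data by asking for expectations of functions with values in $[-1,1]$. Each answer is accurate to a tolerance $\tau$, the accuracy provided by about $\tau^{-2}$ observations. This model includes training any collection of networks from averaged, bounded gradients with loss-threshold selection, provided the averages are known only to that tolerance.

**Theorem 3** *Fix $\alpha\in(0,1)\setminus\{\alpha_2,\alpha_4,\dots\}$, and let $p$ be given by (1). There is a finitely supported $\nu$ with $\alpha<\nu(\{0\})<1$ for which the following hold as $r\to\infty$.*

*(a) Fix $\zeta>0$. Any SQ algorithm that makes polynomially many queries of tolerance $r^{-(p-\zeta)/2}$ can be given valid answers under which it fails. With probability $1-o(1)$, any finite list of subspaces that it returns misses $v^\perp$, and any anomaly score that it returns has AUC $1/2+o(1)$.*

*(b) Let $f$ be a polynomial of degree $k\le d/4$ in $n$ observations, with mean 0 and variance 1 under $\gamma^{\otimes n}$. Then*

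$$\big(\mathbb E_v\mathbb E_{(P_v^\nu)^{\otimes n}}f\big)^2\le\exp\big(C_\alpha\, n\,(k/d)^p\big)-1.$$

**Remark 3** *By (b), tests of degree $r^{o(1)}$ cannot separate the contaminated data from $\gamma$ using $r^{p-\zeta}$ observations. Both statements concern restricted models of computation. Such models can miss efficient algorithms, as Jia & Vijayaraghavan (2026) showed for a different subspace recovery problem. We do not claim a lower bound for all polynomial-time algorithms.*

## 5 Conclusion

For Gaussian normal data with arbitrary added anomalies, sample selection can recover the clean subspace in polynomial time at every fixed anomaly ratio, using a list when $\epsilon\ge1/2$. The sample exponent is given by (1), and away from its jumps it matches the SQ and low-degree lower bounds.

Our rule differs from the small-loss rule of RCA. Its sample-size constant is a tower of exponentials, so it is not a practical method, and we report no experiments. Reducing this constant, determining the exponent at the jumps, and treating non-Gaussian data remain open.

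## References

Anonymous. Unsupervised anomaly detection by robust collaborative autoencoders. Manuscript under double-blind review, n.d.

A. Bakshi and P. Kothari. List-decodable subspace recovery: Dimension independent error in polynomial time. *SODA*, 2021.

A. Bhaskara and S. Kumar. Low rank approximation in the presence of outliers. arXiv:1804.10696, 2018.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

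I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, and A. Stewart. Statistical query lower bounds for list-decodable linear regression. *NeurIPS*, 2021.

I. Diakonikolas, D. Kane, J. Lee, A. Pensia, and T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. *NeurIPS*, 2023a.

I. Diakonikolas, D. Kane, L. Ren, and Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*, 2023b.

I. Diakonikolas, G. Iakovidis, D. Kane, and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. Preprint, 2025.

C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

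B. Han et al. Co-teaching: Robust training of deep neural networks with extremely noisy labels. *NeurIPS*, 2018.

M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

M. Ivkov and P. Kothari. List-decodable covariance estimation. *STOC*, 2022.

H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

K. Kim and D. Kim. What drives the inlier-memorization effect? A theory of outlier detection via early training dynamics. arXiv:2606.29791, 2026.

G. Lerman, K. Li, T. Maunu, and T. Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533, 2025.

C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. Preprint, 2021.

P. Mianjy, R. Arora, and R. Vidal. On the implicit bias of dropout. *ICML*, 2018.

G. Nikolov. The Christoffel function for the Hermite weight is bell-shaped. *Journal of Approximation Theory*, 2003.

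P. Raghavendra and M. Yau. List decodable subspace recovery. *COLT*, 2020.

V. Shah, X. Wu, and S. Sanghavi. Choosing the sample with lowest loss makes SGD robust. *AISTATS*, 2020.

Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

## A Appendix

### A.1 Preliminaries

We use three standard facts.

**Anti-concentration** (Carbery & Wright, 2001). If $P$ is Gaussian, $\deg q\le k$ and $\|q\|_P>0$, then $P(|q|\le t\|q\|_P)\le O(kt^{1/k})$.

**Uniform convergence.** A class defined by a bounded number of bounded-degree polynomial inequalities in $m$ real parameters has VC dimension $O(m)$ (Goldberg & Jerrum, 1995). On an $r$-dimensional affine space, $\mathcal A_T$ therefore has VC dimension $O_{T,p}(r^p)$. Hence $O_{T,p}(r^p/\beta^2)$ observations estimate all its probabilities to within $\beta$, with probability at least $0.999$.

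**Relative entropy.** For $\Sigma\succ0$ and every event $A$,

$$\mathrm{KL}(\mathcal N(\mu,\Sigma)\|\gamma)\le\frac12\Big(|\mu|^2+\frac{\|\Sigma-\mathbf I\|_F^2}{\lambda_{\min}(\Sigma)}\Big),\qquad P(A)\log\frac1{\gamma(A)}\le\mathrm{KL}(P\|\gamma)+\log2.\tag{6}$$

The first bound follows from $t-1-\log t\le(t-1)^2/t$. The second follows from data processing.

Let $h_j$ be the orthonormal Hermite polynomials. Define

$$K(z,t)=\sum_{j=0}^ph_j(z)h_j(t),\qquad K(t)=K(t,t),\qquad\psi_t(z)=\frac{K(z,t)}{K(t)}.$$

The monotonicity of $K$ used next is known (Nikolov, 2003).

**Lemma 1** *For every $t$, we have $\mathbb E_\gamma\psi_t^2\le\alpha_p$ and $\psi_t(z)^2\le K(z)$. For every $\eta>0$, there is $s_0\in(0,1]$ such that $\psi_t(z)^2\ge1-\eta$ whenever $|z-t|\le s_0$.*

*Proof.* Orthonormality gives $\mathbb E_\gamma\psi_t^2=1/K(t)$. Since $h_{2j}(0)^2=\binom{2j}{j}4^{-j}$, induction gives $K(0)=1/\alpha_p$.

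Put $b_j=\sqrt j\,h_jh_{j-1}$. The derivative formula and the three-term recurrence give $(h_j^2)'=2b_j$ and $th_j^2=b_j+b_{j+1}$. Since $p$ is even,

$$K'(t)=2t\,(h_1^2+h_3^2+\dots+h_{p-1}^2).$$

Thus $K(t)\ge K(0)\ge1$. This proves the first bound, and Cauchy–Schwarz gives the second.

Finally, $\psi_t(t)=1$. Each Taylor coefficient of $\psi_t$ at $t$ is a polynomial in $t$ of degree at most $2p$, divided by the positive polynomial $K(t)$ of degree $2p$. These coefficients are bounded uniformly in $t$. ∎

**Lemma 2** *Given $p,k,R$ and $\xi>0$, there is $\tau>0$ with the following property in every dimension. Let $\deg f\le2p$ and $\|f\|_\gamma=1$. Let $U$ be a subspace of dimension at most $k$ with $\|\partial_uf\|_\gamma^2\le\tau$ for all unit $u\in U$. Then, for all $y\in U^\perp$ outside a set of Gaussian measure $\xi$, the function $z\mapsto f(y+z)$ has constant nonzero sign on $\{z\in U:|z|\le R\}$.*

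*Proof.* Expand $f(y+z)=\sum_{\mathbf j}f_{\mathbf j}(y)h_{\mathbf j}(z)$ in the Hermite basis of $U$. Then

$$\sum_{\mathbf j\ne0}\|f_{\mathbf j}\|_\gamma^2\le\mathbb E_\gamma|\nabla_Uf|^2\le k\tau.$$

For small $\tau$, this gives $\|f_0\|_\gamma^2\ge1/2$. Outside a set of measure $k\sqrt\tau$, we have $\sum_{\mathbf j\ne0}f_{\mathbf j}(y)^2\le\sqrt\tau$. For such $y$ and all $|z|\le R$,

$$|f(y+z)-f_0(y)|\le C_{p,k,R}\,\tau^{1/4}.$$

By anti-concentration, $|f_0(y)|$ exceeds this bound outside a set of measure $O_{p,k,R}(\tau^{1/(8p)})$. ∎

**Lemma 3** *Let $s=\lceil128/\eta^2\rceil$. In expected polynomial time, one can find a test $f=q_1^2+\dots+q_s^2-z$, with $\deg q_j\le p$ and $z\in\mathbb R$, such that*

$$\operatorname{adv}(Z):=D(f>0\mid Z)-\Gamma(f>0\mid Z)\ge\operatorname{val}(Z)-\eta.$$

*Proof.* Write $g=\phi^\top\mathbf Q\phi$, where $\phi$ lists the orthonormal Hermite polynomials of degree at most $p$, $\mathbf Q\succeq0$ and $\operatorname{tr}\mathbf Q\le1$. The ellipsoid method solves (2) to accuracy $\eta/2$. Its iteration count depends only logarithmically on the range of the objective. That range is at most $1+\max|\phi|^2$, with the maximum taken over the synthetic sample.

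Draw independent standard Gaussian vectors $\xi_j$, and set $\tilde g=s^{-1}\sum_{j\le s}(\xi_j^\top\mathbf Q^{1/2}\phi)^2$. At each $x$, the value $\tilde g(x)$ is distributed as $g(x)\chi_s^2/s$. Hence

$$\mathbb E|\min(\tilde g(x),1)-\min(g(x),1)|\le\mathbb E|\chi_s^2/s-1|\le\eta/8.$$

With probability at least $1/2$, the average errors under $D(\cdot\mid Z)$ and $\Gamma(\cdot\mid Z)$ sum to at most $\eta/2$. Redraw until this happens. The two conditional means of $\min(\tilde g,1)$ then differ by at least $\operatorname{val}(Z)-\eta$. Since $\min(\tilde g,1)=\int_0^1\mathbf 1\{\tilde g>z\}\,dz$, some threshold $z$ has at least this advantage, and sorting finds it. ∎

### A.2 Proof of Theorem 1

We use Theorem 2, which is proved independently in Appendix A.3.

**Constants.** Decrease $\eta$ so that $\eta\le(\alpha-\alpha_p)/10$. If $\alpha>1/2$, also require $(1-\eta)\alpha>1/2$. Put

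$$\beta=\alpha\eta/15,\qquad \theta'=\alpha\beta^2/160.$$

By anti-concentration, choose $\theta\in(0,1)$ so that every $q$ of degree at most two with $\|q\|_P^2>\theta'$ satisfies $P(|q|\le\theta)\le\beta$. Take $T$ from Theorem 2.

Let $P_N$ be the empirical law of the normal observations. For $N\ge Cr^p$, with probability at least $0.999$,

$$|P_N(A)-P(A)|\le\beta\quad\text{for all }A\in\mathcal A_T.\tag{7}$$

Fix a data set satisfying (7). This is the only use of the sample size.

**A large subset with bounded moments.** We claim that some $I'\subseteq I$ with $|I'|\ge(1-8\beta)N$ satisfies

$$\sum_{i\in I'}q(x_i)^2\le\frac{80N}\beta\|q\|_P^2\quad\text{whenever }\deg q\le2.\tag{8}$$

The argument follows the minimax approach of Steinhardt et al. (2018). Let $\phi$ be an orthonormal basis of these polynomials in $L^2(P)$. Given $\mathbf Q\succeq0$ of trace one, put $g=\phi^\top\mathbf Q\phi$ and $q=\xi^\top\mathbf Q^{1/2}\phi$, where $\xi$ is standard Gaussian.

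If $g(x_i)>40/\beta$, then $q(x_i)^2>10/\beta$ with probability at least $0.6$. Also, $\|q\|_P^2\le10$ with probability at least $0.9$. Thus $q(x_i)^2>\|q\|_P^2/\beta$ with probability at least $1/2$. For every $q$, Markov's inequality and (7) allow at most $2\beta N$ such indices. So at most $4\beta N$ indices have $g(x_i)>40/\beta$.

For each $\mathbf Q$ there is therefore $u\in[0,1]^I$ with $\sum u_i\ge(1-4\beta)N$ and $\sum u_ig(x_i)\le40N/\beta$. By the minimax theorem, one $u$ works for all $\mathbf Q$. The set $I'=\{i:u_i\ge1/2\}$ proves the claim.

**Safe and unsafe updates.** Call an update *safe* if its witness has $\|q\|_P^2\le\theta'$. Every witness satisfies $\sum_iw_iq(x_i)^2=\sum_iw_i\ge\alpha n/2$. By (8), the fraction of the weight removed by a safe update that comes from $I'$ is at most

$$\frac{80N\theta'/\beta}{\alpha n/2}\le\beta.$$

For an unsafe update, the recorded set contains at most $2\beta N$ normal observations, by (7) and the choice of $\theta$.

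Every update shrinks the support of $w$, so a pass has at most $n$ updates. Every deletion in Step 4 removes at least $\alpha n/2$ points, so a trial has at most $2/\alpha$ deletions. This bounds the running time and the list size.

**Some pass succeeds.** Call a pass *valid* if all earlier deletions in its trial came from unsafe updates. Call it *successful* if it is valid and its unsafe updates remove total weight at most $\beta n$.

The first pass is valid. If a valid pass is not successful, Step 4 draws an unsafe update with probability at least $\beta$, and the next pass is then valid. Such deletions remove at most $4\beta N/\alpha<N$ normal points in total, so $S$ remains nonempty. A trial thus contains a successful pass with probability at least $\beta^{2/\alpha}$. Some trial does so with probability at least $1-e^{-10}$.

At the end of a successful pass, the missing normal weight is at most

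$$8\beta N+\frac2\alpha\,2\beta N+\beta n+\beta n\le\frac{14\beta}\alpha N.$$

The four terms account for $I\setminus I'$, the deletions, the safe updates and the unsafe updates. Together with (7), this gives both $\sum_{i\in I}w_i\ge(1-\eta)N$ and (4).

The algorithm makes $O(n)$ searches. With $O(\log n)$ runs per search, the probability that any search misses a witness guaranteed by Theorem 2 is at most $0.001$. Outside this event, the last search of a successful pass shows that $\mathrm{KL}(P\|G_w)\le C$.

Finite relative entropy forces the two Gaussians to have the same support. In coordinates where $G_w=\gamma$, it bounds the mean of $P$. It also bounds every eigenvalue of the covariance of $P$ above and away from zero. This proves (3) after enlarging $C$.

**Choosing one selection when $\alpha>1/2$.** Let $\operatorname{med}(\ell)$ be the median of the values $|\ell(x_i)|$. For a constant $B_0$, anti-concentration and Markov's inequality show that

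$$\{B_0^{-1}\|\ell\|_P\le|\ell|\le B_0\|\ell\|_P\}$$

has $P$-probability at least $1-\beta$. By (7), it contains at least $(1-2\beta)\alpha n>n/2$ observations. Hence, for a known constant $B$, the good selection satisfies

$$B^{-1}\operatorname{med}(\ell)\le\|\ell\|_{D_w}\le B\operatorname{med}(\ell)\quad\text{for all affine }\ell.\tag{9}$$

For every ordered pair $w,w'$ in the list, use an eigendecomposition to look for $\ell$ with $\|\ell\|_{D_w}>B^2\|\ell\|_{D_{w'}}$. If it exists, at least one of the pair violates (9) at $\ell$, and we discard the violators. The good selection survives. Every other survivor has norms within a factor $B^2$ of its norms, and so satisfies (3) with a larger constant. ∎

### A.3 Proof of Theorem 2

The affine hull of the support of $w$ contains the support of $P$. Otherwise, some affine $\ell$ would have $w(\ell\ne0)=0$ and $P(\ell\ne0)=1$, contradicting (4). We work in the coordinates of Algorithm 2, write $d$ for their dimension, and write $P=\mathcal N(\mu,\Sigma)$. Thus $G_w=\gamma$.

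Since $\eta\le1/10$, every $A\in\mathcal A_T$ with $P(A)\ge3/4$ has $w(A)\ge\alpha n/2$. Also, $D(A)\ge\alpha(P(A)-\eta)$ for all $A\in\mathcal A_T$.

**Step 1: the quadratic test.** By anti-concentration, there is a universal $c_1>0$ with $P(|q|\ge c_1\|q\|_P)\ge3/4$ whenever $\deg q\le2$. This event has $D$-probability at least $\alpha/2$. Hence

$$\|q\|_P\le C_0\|q\|_D\qquad(\deg q\le2)\tag{10}$$

for a constant $C_0=C_0(\alpha)\ge1$. In particular, $|\mu|\le C_0$ and $\|\Sigma\|\le C_0^2$.

For symmetric $\mathbf M$ with $\|\mathbf M\|_F=1$,

$$\operatorname{Var}_P(x^\top\mathbf Mx)=2\|\Sigma^{1/2}\mathbf M\Sigma^{1/2}\|_F^2+4\mu^\top\mathbf M\Sigma\mathbf M\mu\le6C_0^4.$$

By Chebyshev's inequality, $x^\top\mathbf Mx$ lies in an interval of length $10C_0^2$ on a set of weight at least $\alpha n/2$. If its variance under $D$ exceeds $\Lambda=(10C_0^2/\theta)^2$, centering at a support point in this set gives a witness.

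We may therefore assume that all these variances are at most $\Lambda$. Applying (10) to $x^\top\mathbf Mx-\operatorname{tr}\mathbf M$ gives $\|\Sigma+\mu\mu^\top-\mathbf I\|_F\le C_0\sqrt\Lambda$. Thus

$$\|\Sigma-\mathbf I\|_F\le F:=C_0\sqrt\Lambda+C_0^2.\tag{11}$$

**Step 2: the parameters.** Take $s_0$ from Lemma 1 and define

$$\delta=\frac\theta8,\quad k=\lceil4F^2\rceil,\quad\omega=\frac{s_0\delta}{12C_0},\quad J=\frac{C_0^2}2\Big(1+\frac{16F^2}{\delta^2}\Big),\quad\kappa=\frac14e^{-(J+1)/\eta}.$$

Choose $0<\xi\le\kappa$ with $2\sqrt\xi\,\|K\|_\gamma\le\eta\kappa/2$, where $K$ is the one-variable function $K(z)$. Choose $R$ with $k/R^2\le\xi/2$ and $C_0^2k/R^2\le\eta$. None of these constants depends on the round.

Run $\lceil3/(\kappa\eta)^2\rceil$ rounds. Suppose that a round starts with $j$ tests, ignoring any that are identically zero. It proceeds as follows.

- Take $\tau$ from Lemma 2 with error $\xi/(2\max(j,1))$. For each test $f$, add to $V$ the eigenvectors of $\mathbb E_\gamma[\nabla f\nabla f^\top]/\|f\|_\gamma^2$ with eigenvalue above $\tau$. This matrix has trace at most $2p$, so there are at most $2p/\tau$ of them.
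- Put $\rho=C_0\sqrt{\dim V/\eta}$. Refine the partition by finitely many hyperplanes with normals in $V$, so that the ball of radius $\rho$ in $V$ is cut into pieces of diameter at most $\omega$.
- Split the cells using Lemma 3.

The choice of $\tau$ depends only on tests from earlier rounds. By induction, $\dim V$, the number of cuts and the number of cells are bounded by constants. Let $m_*$ bound the number of cells. Choose $T\ge\lceil128/\eta^2\rceil$ exceeding the number of cuts by at least four.

Take the synthetic sample large enough that, with probability at least $1/2$,

$$\big|(\mathbb E_\Gamma-\mathbb E_\gamma)[\mathbf 1_A(x)f(u\cdot x)]\big|\le\frac{\eta\kappa}{2m_*}\tag{12}$$

for all $A\in\mathcal A_T$, all unit $u$, and all $f\in\{1\}\cup\{\psi_t^2-\alpha_p:t\in\mathbb R\}$.

A polynomial sample size $n'$ suffices. Each $f(u\cdot x)$ is a combination of $O(d^{2p})$ monomials with total absolute coefficient $O(d^p)$. For each monomial, symmetrization and Sauer's lemma bound the expected deviation, uniformly over $A$, by $O(\sqrt{d^p\log n'/n'})$. Markov's inequality then gives (12).

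Assume (12), and set $C=\frac12(C_0^2+F^2/(\eta\omega^2))$. If $\mathrm{KL}(P\|\gamma)>C$, then (6) and (11) give a unit eigenvector $v$ of $\Sigma$ with

$$v^\top\Sigma v<\eta\omega^2.\tag{13}$$

Write $|a|_\Sigma=(a^\top\Sigma a)^{1/2}$. We will show that a round makes definite progress whenever its enlarged subspace $V$ satisfies

$$|a|_\Sigma\ge\delta|a|\quad\text{for all }a\in V.\tag{14}$$

Fix such a round, and consider the partition just after the grid refinement.

**Step 3: isolating the directions of small variance.** Let $W$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at most $1/2$. Then $v\in W$, and $\dim W\le k$ by (11). Let $U$ be the projection of $W$ onto $V^\perp$, so that $V+W=V\oplus U$.

Every $z\in U^\perp$ can be written as $a+e$, with $a\in V$ and $e\perp V+W$. Since $e\in W^\perp$ and $z\cdot e=|e|^2$,

$$|z|_\Sigma^2\ge\tfrac12|\Pi_{W^\perp}z|^2\ge\tfrac12|e|^2.$$

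By (14), also $\delta|a|\le|z|_\Sigma+C_0|e|$. These bounds give $|z|\le(4C_0/\delta)|z|_\Sigma$. By (6) and (11), the marginal of $P$ on $U^\perp$ has relative entropy at most $J$ with respect to the standard Gaussian. Consequently, for events $A$ that depend only on $y=\Pi_{U^\perp}x$,

$$\gamma(A)\le4\kappa\quad\Longrightarrow\quad P(A)\le\eta.\tag{15}$$

**Step 4: the cells hardly depend on $U$.** Since $U\perp V$, Lemma 2 applies to every normalized test. Let $Y\subseteq U^\perp$ be the set on which its conclusion holds for all tests, and put

$$\Omega=\{x:y\in Y,\ |\Pi_Ux|\le R\}.$$

The choices in Step 2 give $\gamma(\Omega^c)\le\xi$. By (15) and the choice of $R$, we have $P(\Omega^c)\le2\eta$. All grid cuts depend only on $\Pi_Vx$. Therefore $x$ and $y$ lie in the same cell whenever $x\in\Omega$.

If $B$ is a union of cells with $\gamma(B)\le3\kappa$, then $\gamma(y\in B)\le4\kappa$. Applying (15) gives

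$$\gamma(B)\le3\kappa\quad\Longrightarrow\quad P(B)\le3\eta.\tag{16}$$

**Step 5: the normal data form a near-atom in each cell.** Write $v=a+bu$, where $a\in V$, $u\in U$ is a unit vector and $b\ge0$. If $b\le1/2$, then $|a|\ge1/2$, and (13) and (14) give

$$\delta/2\le|a|_\Sigma\le\delta/4+C_0b.$$

Thus $b\ge\delta/(4C_0)$ in all cases. Define

$$G=\{x:|\Pi_Vx|\le\rho,\ |v\cdot(x-\mu)|\le\omega\}.$$

Markov's inequality gives $P(G)\ge1-2\eta$. If $x,x'\in G$ share a cell, then

$$|u\cdot(x-x')|\le\frac{2\omega+\omega}{b}\le s_0.$$

For each cell $Z$ that meets $G$, choose $x'\in Z\cap G$ and put $t_Z=u\cdot x'$. For the other cells, put $t_Z=0$. Let $g_Z(x)=\psi_{t_Z}(u\cdot x)^2$. By Lemma 1, $g_Z$ is feasible in (2), and

$$g_Z\ge1-\eta\quad\text{on }Z\cap G.\tag{17}$$

**Step 6: excluding exceptional cells.** Let $B_1$ be the union of the cells with $\Gamma(Z)\le\kappa D(Z)$. Then $\Gamma(B_1)\le\kappa$. Let $B_2$ be the union of the cells with

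$$\mathbb E_\Gamma[\mathbf 1_Z(g_Z-\alpha_p)]>\eta\,\Gamma(Z).$$

To bound its mass, define

$$H(x)=\sum_{Z\subseteq B_2}\mathbf 1_Z(x)(g_Z(x)-\alpha_p),\qquad H^0(x)=\sum_{Z\subseteq B_2}\mathbf 1_Z(y)(g_Z(x)-\alpha_p).$$

Under $\gamma$, the variables $y$ and $u\cdot x$ are independent, so Lemma 1 gives $\mathbb E_\gamma H^0\le0$. The two functions agree on $\Omega$, and both are bounded in absolute value by $K(u\cdot x)$. Cauchy–Schwarz gives

$$\mathbb E_\gamma H\le2\sqrt\xi\,\|K\|_\gamma\le\eta\kappa/2.$$

By (12), $\eta\Gamma(B_2)\le\mathbb E_\Gamma H\le\eta\kappa$. The set $B=B_1\cup B_2$ therefore has $\Gamma(B)\le2\kappa$, and (12) gives $\gamma(B)\le3\kappa$. By (16), $P(B)\le3\eta$. Since $G\setminus B\in\mathcal A_T$,

$$D(G\setminus B)\ge\alpha(1-6\eta).$$

Now use $g_Z$ in (2) for every cell outside $B$ with $D(Z)>0$. Summing over these cells and applying (17) and Lemma 3, we obtain

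$$\sum_ZD(Z)\operatorname{adv}(Z)\ge(1-\eta)D(G\setminus B)-(\alpha_p+\eta)-\eta\ge\alpha-\alpha_p-9\eta\ge\eta.\tag{18}$$

**Step 7: a bounded potential.** Put $\sigma=D+\Gamma$. With the convention $0/0=0$, define

$$\Phi=\sum_Z\frac{D(Z)^2}{\sigma(Z)}\in[0,1].$$

By Cauchy–Schwarz, refining the partition never decreases $\Phi$. Splitting a cell $Z$ into $Z_1$ and $Z_2$ by its test increases $\Phi$ by

$$\frac{\big(D(Z)\Gamma(Z)\operatorname{adv}(Z)\big)^2}{\sigma(Z_1)\sigma(Z_2)\sigma(Z)}.$$

Outside $B_1$ we have $\Gamma(Z)/\sigma(Z)\ge\kappa/2$. Also $\sigma(Z_1)\sigma(Z_2)\le\sigma(Z)^2/4$. The increase from such a cell is therefore at least $\kappa^2(D(Z)\operatorname{adv}(Z))^2/\sigma(Z)$. Since $\sum_Z\sigma(Z)=2$, Cauchy–Schwarz and (18) show that the round increases $\Phi$ by at least $\kappa^2\eta^2/2$.

This cannot happen in all $\lceil3/(\kappa\eta)^2\rceil$ rounds. So (14) fails in some round, and the final $V$ contains a unit vector $a$ with $|a|_\Sigma<\delta$.

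**Step 8: extracting a witness.** Use a $(\delta/C_0)$-net of the unit sphere of $V$. It has constant size and contains a unit vector $a'$ with $|a'|_\Sigma\le2\delta$. The set $\{|a'\cdot(x-\mu)|\le4\delta\}$ has $P$-probability at least $3/4$, so its weight is at least $\alpha n/2$.

Take a support point $x_j$ in this set. The function $a'\cdot(x-x_j)$ has $D$-norm at least 1, and its absolute value on the set is at most $8\delta=\theta$. Its normalization is a witness. ∎

### A.4 Proof of Corollary 1

We first derive (5). Let the encoder $\mathbf W_1$ have rows $e_j^\top$, and let the decoder $\mathbf W_2$ have columns $c_j$, for $j\le h$. Let the independent dropout multipliers have mean 1 and variance $\sigma^2$. With $\mathbf B=\mathbf W_2\mathbf W_1\Sigma^{1/2}$, the training loss is

$$\|\Sigma^{1/2}-\mathbf B\|_F^2+\sigma^2\sum_{j\le h}|c_j|^2|\Sigma^{1/2}e_j|^2.$$

The minimum of the sum over factorizations of $\mathbf B$ is $\|\mathbf B\|_*^2/h$ (Mianjy et al., 2018). The optimal $\mathbf B$ is therefore $(\Sigma^{1/2}-\sqrt\lambda\,\mathbf I)_+$, where $\sqrt\lambda=\sigma^2\|\mathbf B\|_*/h$. This gives (5).

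For $t\ge0$, the value $\min(1,\lambda/t)$ lies between $\lambda/(t+\lambda)$ and twice that number. Hence $\lambda+s_\lambda(x)$ lies between $\lambda M(x)$ and $2\lambda M(x)$, where

$$M(x)=1+(x-\mu)^\top(\Sigma+\lambda\mathbf I)^{-1}(x-\mu)=\sup_{\ell\ne0\text{ affine}}\frac{\ell(x)^2}{\mathbb E\ell^2+\lambda|\nabla\ell|^2}.$$

By (3), the suprema for $P$ and $D_w$ differ by a factor of at most $C$. ∎

### A.5 Proof of Theorem 3

**The distribution $\nu$.** Choose $\alpha'$ with $\alpha<\alpha'<\alpha_{p-2}$. For polynomials in one variable, put $\mathcal L(f)=\mathbb E_\gamma f-\alpha'f(0)$. Since $h_{p-1}(0)=0$, every $f$ of degree at most $p-1$ satisfies $f(0)^2\le\mathbb E_\gamma f^2/\alpha_{p-2}$. Thus $\langle f,g\rangle=\mathcal L(fg)$ is an inner product on these polynomials.

Define a symmetric operator $\mathbf J$ on this space by $\langle\mathbf Jf,g\rangle=\mathcal L(zfg)$. Then $\mathbf J^j1=z^j$ for $j\le p-1$, so $\langle\mathbf J^j1,1\rangle=\mathcal L(z^j)$ for $j\le2p-1$. Add an atom of mass $\alpha'$ at zero to the spectral measure of $\mathbf J$ at the vector $1$. The result is a finitely supported probability law $\nu$ that matches $2p-1$ Gaussian moments. It has variance 1, so $\alpha<\nu(\{0\})<1$.

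Put $a_j=\mathbb E_\nu h_j$. Then $a_j=0$ for $1\le j<2p$. Cramér's inequality $|h_j(z)|\le1.09\,e^{z^2/4}$ gives $|a_j|\le A$ for a constant $A$.

For independent uniform unit vectors $v,v'$, the odd moments of $v\cdot v'$ vanish, and

$$e_j(d):=\mathbb E(v\cdot v')^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{d+2i}\le(2j/d)^j.$$

**Proof of (a).** Let $|f|\le1$ have Hermite coefficient tensors $\mathbf T_j$, so that $\|\mathbf T_j\|_F\le1$. For $s<1$, let $f_s$ be its Ornstein–Uhlenbeck smoothing, whose tensors are $s^j\mathbf T_j$. Mehler's formula gives

$$\mathbb E_{P_v^\nu}f_s-\mathbb E_\gamma f=\sum_{j\ge j_0}s^ja_j\langle\mathbf T_j,v^{\otimes j}\rangle,\qquad j_0=2p.$$

For every positive integer $m$,

$$\mathbb E_v\langle\mathbf T_j,v^{\otimes j}\rangle^{2m}=\langle\mathbf T_j^{\otimes2m},\mathbb Ev^{\otimes2mj}\rangle\le e_{mj}(d)^{1/2}.$$

The ratio $e_{mj}(d)/e_{mj_0}(d)$ is nonincreasing in $d$. At $d=16m+1$, it is $O_{m,j_0}(j^{-8m})$. For all larger $d$, the $L^{2m}$ norm of the $j$-th summand is therefore $O(d^{-j_0/4}j^{-2})$.

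Now let $s\to1$. The functions $f_s$ are bounded and converge to $f$ in $L^2(\gamma)$. The mixture $\mathbb E_vP_v^\nu$ is absolutely continuous, because it is rotation invariant and its radius has a density. Hence $\mathbb E_{P_v^\nu}f_s\to\mathbb E_{P_v^\nu}f$ in $L^1(v)$. Summing over $j$ and applying Fatou's lemma gives

$$\big\|\mathbb E_{P_v^\nu}f-\mathbb E_\gamma f\big\|_{L^{2m}(v)}\le C_{m,\nu}\,d^{-j_0/4}.\tag{19}$$

Fix the algorithm's randomness and answer each query with its expectation under $\gamma$. The resulting queries and output do not depend on $v$. By (19), each answer is invalid with probability $O(r^{-m\zeta})$. For large $m$, a union bound shows that all answers are valid with probability $1-o(1)$. For the remaining $v$, use exact answers. A finite list independent of $v$ contains $v^\perp$ with probability zero.

For the AUC, note that (19) holds with $j_0=1$ for every finitely supported law. It therefore applies separately to the normal and anomalous components. Let $s$ be the returned score, and fix an integer $l$. Apply (19) to the indicators of $\{s<z\}$ and $\{s\le z\}$, where $z$ ranges over the $i/l$ quantiles of $s$ under $\gamma$. With probability $1-o(1)$, the distribution function of $s$ under each component is uniformly within $1/l+o(1)$ of its distribution function under $\gamma$. Since $l$ is arbitrary, the AUC, with ties counted as one half, is $1/2+o(1)$.

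**Proof of (b).** On polynomials of degree at most $k$, expectation under $(P_v^\nu)^{\otimes n}$ equals the Gaussian inner product with

$$\sum_{j_1+\dots+j_n\le k}\ \prod_{i=1}^na_{j_i}h_{j_i}(v\cdot x_i).$$

Average over $v$ and remove the constant term. By Cauchy–Schwarz, the quantity in (b) is at most the squared norm of the result. That squared norm is

$$\sum_{0<j_1+\dots+j_n\le k}\mathbb E(v\cdot v')^{j_1+\dots+j_n}\prod_ia_{j_i}^2\ \le\ \Big(1+A^2\sum_{j\ge2p}(k/d)^{j/2}\Big)^n-1.$$

For $k\le d/4$, the right side is at most $\exp(2A^2n(k/d)^p)-1$. ∎
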